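# A turnpike trichotomy for zero-sum linear quadratic games of stable regime switching systems with irreducible uncontrolled noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies zero-sum stochastic linear quadratic (SLQ) differential games of an $L^2$-stable regime switching diffusion. The game is uniformly convex-concave on each finite horizon, but the constant may degenerate as the horizon $T$ grows. If each player, on some horizon, uses a nonzero control from every nonzero initial state, then all limit points of the finite-horizon value lie between the lower and upper values of the infinite-horizon game. We obtain a complete classification when the controls do not enter the diffusion, the diffusion matrices of the regimes have no common nontrivial invariant subspace, and neither player always plays zero. The value then converges, and exactly one of three cases occurs. If the infinite-horizon game has a saddle strategy, the exponential turnpike property holds. If it has a value but no saddle strategy, the value converges at the exact rate $1/T$ and the optimal state fades with the factor $1-t/T$. If it has no value, the players are equally strong in every regime and the optimal state does not decay in mean square.

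**Keywords:** Zero-sum stochastic differential games; Regime switching; Turnpike property; Coupled Riccati equations; Upper and lower values.

## 1 Introduction

Let $(\Omega,\mathcal F,\mathbb P)$ carry a one-dimensional Brownian motion $W$ and an independent irreducible Markov chain $\alpha$ on $\mathcal S=\{1,\dots,L\}$ with generator $(\pi_{ij})$. For $T\in(0,\infty]$ and $k=1,2$, let $\mathcal U_k[0,T)$ be the space of square integrable $\mathbb R^{m_k}$-valued processes on $[0,T)$ that are progressively measurable for the filtration of $(W,\alpha)$. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices.

Player $k$ chooses the component $u_k\in\mathcal U_k[0,T)$ of the control $u=(u_1,u_2)$ in
$$
dX=[A(\alpha_t)X+B(\alpha_t)u]\,dt+[C(\alpha_t)X+D(\alpha_t)u]\,dW,\qquad X(0)=x\in\mathbb R^n,\quad \alpha_0=i. \tag{1}
$$
Player 1 minimizes and Player 2 maximizes
$$
J_T(x,i;u_1,u_2)=\mathbb E\int_0^T\big[\langle Q(\alpha_t)X,X\rangle+2\langle S(\alpha_t)X,u\rangle+\langle R(\alpha_t)u,u\rangle\big]dt. \tag{2}
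$$
The matrices $Q(i)$ and $R(i)$ are symmetric, and $B_k,D_k,S_k,R_{kl}$ denote the blocks belonging to the players. The uncontrolled system is assumed to be $L^2$-stable, so (2) also makes sense for $T=\infty$.

**Problem (M-ZLQ)$_T$.** Given $(x,i)$, find $\bar u_T=(\bar u_{1,T},\bar u_{2,T})$ such that, for all $u_1,u_2$,
$$
J_T(x,i;\bar u_{1,T},u_2)\le J_T(x,i;\bar u_T)\triangleq V_T(x,i)\le J_T(x,i;u_1,\bar u_{2,T}).
$$

Such a pair is an *open-loop saddle strategy*, and $\bar X_T$ denotes its state. The problem is *open-loop solvable* if a saddle strategy exists for every $(x,i)$. On the infinite horizon we also use the lower and upper values
$$
V_\infty^-(x,i)=\sup_{u_2}\inf_{u_1}J_\infty(x,i;u_1,u_2),\qquad V_\infty^+(x,i)=\inf_{u_1}\sup_{u_2}J_\infty(x,i;u_1,u_2).
$$
When they agree in $[-\infty,\infty]$, the game *has a value*, denoted by $V_\infty$.

Li, Wu and Zhang [8] proved that $(\bar X_T,\bar u_T)$ is exponentially close to the solution of Problem (M-ZLQ)$_\infty$. They assume that
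$$
J_T(0,i;u_1,0)\ge\delta\,\mathbb E\int_0^T|u_1|^2dt,\qquad J_T(0,i;0,u_2)\le-\delta\,\mathbb E\int_0^T|u_2|^2dt\qquad\forall i,u_1,u_2, \tag{3}
$$
with one $\delta>0$ for all horizons. For a fixed $T$, condition (3) is close to necessary for solvability. Solvability, however, gives no reason for $\delta$ to be independent of $T$.

This paper asks what long games look like when each of them is solvable but $\delta$ degenerates. With a single controller, the finite-horizon values need not approach the infinite-horizon value, and the optimal state can grow exponentially (Example 5.2). One might expect games to behave worse. We find instead that an opponent who actually plays has a regularizing effect.

Zero-sum SLQ games were studied through Riccati equations by Sun and Yong [15]. Sun [13] solved the Riccati equation under (3), and Wu, Li and Zhang [19] did so with regime switching. Infinite horizons are treated in [10, 17, 18]. Turnpike properties for SLQ control were obtained by Sun, Wang and Yong [14], and with regime switching by Mei, Wang and Yong [11].

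The closest works are those of Sun and Yong [16], without switching, and of Li, Wu and Zhang [8]. Both use (3) uniformly in $T$. For indefinite control problems, Hu, Li, Wang and Xiong [7] recently showed that a horizon-uniform coercivity condition is equivalent to the Riccati convergence behind the turnpike property. For deterministic control, the convergence of Riccati solutions in degenerate cases is a classical subject [2, 3].

Our contributions are the following. In each of them the system is $L^2$-stable and (3) holds on every finite horizon, with $\delta$ depending on $T$.

1. Call a player *active* if, on some horizon, his saddle control is nonzero for every nonzero initial state. With two active players, $V_\infty^-\le\liminf V_T\le\limsup V_T\le V_\infty^+$ (Theorem 3.1). If moreover the infinite-horizon game has a value that neither player can guarantee by playing zero from a nonzero state, the exponential turnpike property holds (Theorem 3.2). Here $C$ and $D$ are arbitrary.

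2. Let $D=0$ and $R_{11}>0>R_{22}$, and let $C(1),\dots,C(L)$ have no common nontrivial invariant subspace. The last condition is automatic for $n=1$ and generic for $L\ge2$. In this setting our form of (3) is equivalent to open-loop solvability on all finite horizons. If neither player always plays zero, then $V_T$ converges, and Theorem 5.1 gives the following alternative, where $X_\infty$ is the state under the limiting feedback.

   | Problem (M-ZLQ)$_\infty$ | Convergence of $V_T$ | Optimal state, in mean square |
   |---|---|---|
   | has a saddle strategy | exponential | $\bar X_T\approx X_\infty$, and $X_\infty$ decays |
   | has a value but no saddle strategy | exact order $1/T$ | $\bar X_T\approx(1-t/T)X_\infty$, and $X_\infty$ does not decay |
   | has no value | exponential | $\bar X_T=X_\infty$, and $X_\infty$ does not decay |

3. In the setting of item 2, the value fails to exist exactly when $BR^{-1}B^\top=0$ in every regime and the feedback $-R^{-1}S$ is not stabilizing (Corollary 5.1). Examples show that all three cases occur, and that the hypotheses on the players and on invariant subspaces cannot be dropped.

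Several tools are borrowed. The comparison with the two one-player problems is due to Sun [13], and the barrier argument is standard for monotone systems [12]. Identity (14) is a form of Lindblad's dissipation function [9]. Our use of irreducibility and of the equality case follows the theory of completely positive maps [5, 6].

Section 2 collects preliminaries. Section 3 treats general coefficients. Section 4 analyzes the Riccati equations under irreducible noise, and Section 5 proves the trichotomy.

## 2 Preliminaries

Let $\mathcal D(\mathbb B)$ denote the $L$-tuples $Y=(Y(1),\dots,Y(L))$ with entries in $\mathbb B$. Products, inverses and inequalities of tuples are taken regime by regime. We put $(\Pi Y)(i)=\sum_j\pi_{ij}Y(j)$ and $\langle Y,Y'\rangle=\sum_i\operatorname{tr}[Y(i)^\top Y'(i)]$. The letters $K,\mu$ denote positive constants that do not depend on the horizon.

**(H1)** For every $T\in(0,\infty)$, condition (3) holds with some $\delta=\delta_T>0$.

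**(H2)** The uncontrolled system is $L^2$-stable: if $u=0$, then $\mathbb E\int_0^\infty|X|^2dt<\infty$ for all $(x,i)$.

Under (H2) there is $\Lambda>0$ with $\Lambda A+A^\top\Lambda+C^\top\Lambda C+\Pi\Lambda<0$. By Itô's formula, $f(t)=\mathbb E\langle\Lambda(\alpha_t)X,X\rangle$ satisfies $f'\le-\mu f+K\mathbb E|u|^2$. Hence, for every pair $\xi=(x,u)$ with $u$ square integrable on $[0,\infty)$,
$$
\mathbb E\int_T^\infty|X|^2dt\le Kr_T(\xi)^2,\qquad r_T(\xi)^2\triangleq\mathbb E|X(T)|^2+\mathbb E\int_T^\infty|u|^2dt\xrightarrow[T\to\infty]{}0. \tag{4}
$$
Letting $T\to\infty$ in (H1) shows that $J_\infty$ is convex in $u_1$ and concave in $u_2$.

For $G\in\mathcal D(\mathbb S^n)$, define
$$
\mathcal M(G)=GA+A^\top G+C^\top GC+\Pi G+Q,\quad \mathcal L(G)=GB+C^\top GD+S^\top,\quad \mathcal N(G)=R+D^\top GD,
$$
with blocks $\mathcal L_k$ and $\mathcal N_{kl}$. Whenever the inverses exist, set
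$$
\Theta=\begin{pmatrix}\Theta_1\\ \Theta_2\end{pmatrix}=-\mathcal N^{-1}\mathcal L^\top,\qquad \mathcal R=\mathcal M-\mathcal L\mathcal N^{-1}\mathcal L^\top,\qquad \mathcal R_k=\mathcal M-\mathcal L_k\mathcal N_{kk}^{-1}\mathcal L_k^\top .
$$
Note that $\mathcal N$ is invertible if $\mathcal N_{11}>0>\mathcal N_{22}$. In terms of the remaining time $s$, the coupled differential Riccati equations (CDREs) of the game and of the two one-player problems are
$$
\dot P=\mathcal R(P),\qquad \dot P_k=\mathcal R_k(P_k),\qquad P(0)=P_k(0)=0. \tag{5}
$$
Their solutions with initial value $G$ are denoted by $\phi_s(G)$ and $\phi_s^k(G)$. The coupled algebraic Riccati equations (CAREs) are $\mathcal R(G)=0$. A solution is *stabilizing* if (1) is $L^2$-stable under the feedback $u=\Theta(G)X$.

We use the following result of Wu, Li and Zhang [19]; see also [8, Theorem 3.1].

**Theorem 2.1.** *Under (H1), the solutions of (5) exist on $[0,\infty)$. The matrices $\mathcal N_{11}(P)$ and $\mathcal N_{11}(P_1)$ are positive definite, and $\mathcal N_{22}(P)$ and $\mathcal N_{22}(P_2)$ are negative definite. For finite $T$, the unique saddle strategy is generated by the feedback $\Theta(P(T-t))$, and $V_T(x,i)=\langle P(T,i)x,x\rangle$.*

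We shall need terminal weights. Put $J_T^G=J_T+\mathbb E\langle G(\alpha_T)X(T),X(T)\rangle$ and, suppressing the regime,
$$
h_G(x,v)=\langle\mathcal M(G)x,x\rangle+2\langle\mathcal L(G)v,x\rangle+\langle\mathcal N(G)v,v\rangle .
$$
For a $C^1$ function $Z:[0,T]\to\mathcal D(\mathbb S^n)$, Itô's formula gives
$$
J_T^{Z(0)}(x,i;u)=\langle Z(T,i)x,x\rangle+\mathbb E\int_0^T\big[h_{Z(T-t)}(X,u)-\langle\dot Z(T-t,\alpha_t)X,X\rangle\big]dt. \tag{6}
$$
If $\dot Z=\mathcal R(Z)$, the integrand is $\langle\mathcal N(u-\Theta X),u-\Theta X\rangle$. If $\dot Z=\mathcal R_k(Z)$ and the other player uses zero, it is the analogous square with weight $\mathcal N_{kk}$.

Introduce the sets
$$
\begin{aligned}
\mathcal C_1&=\{G: J_T^G(0,i;u_1,0)\ge0\ \ \forall T<\infty,\ i,\ u_1\},&\quad \mathcal O_1&=\{G: G-\varepsilon I\in\mathcal C_1\text{ for some }\varepsilon>0\},\\
\mathcal C_2&=\{G: J_T^G(0,i;0,u_2)\le0\ \ \forall T<\infty,\ i,\ u_2\},&\quad \mathcal O_2&=\{G: G+\varepsilon I\in\mathcal C_2\text{ for some }\varepsilon>0\}.
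\end{aligned}
$$
Increasing $G$ preserves membership in $\mathcal C_1$, and decreasing $G$ preserves membership in $\mathcal C_2$.

**Proposition 2.1.**

*(i) If $G\in\mathcal C_1\cap\mathcal C_2$ and $\phi_s(G)$ exists on $[0,T]$, then $J_T^G(x,i;\cdot)$ has a saddle point with value $\langle\phi_T(G)(i)x,x\rangle$.*

*(ii) Under (H1), $P_1\le P\le P_2$ and $P_k(s)\in\mathcal C_k$ for all $s$. At the initial pair $(x,i)$,*
$$
\bar u_{2,T}=0\iff[P(T,i)-P_1(T,i)]x=0,\qquad \bar u_{1,T}=0\iff[P_2(T,i)-P(T,i)]x=0 .
$$

*Proof.* (i) Let $\bar u$ be generated by the feedback $\Theta(\phi_{T-t}(G))$. The process $u-\Theta X$ is linear in $(x,u)$ and vanishes at $(x,\bar u)$. By (6),
$$
J_T^G(x,i;\bar u+w)=\langle\phi_T(G)(i)x,x\rangle+J_T^G(0,i;w). \tag{7}
$$
Now take $w=(w_1,0)$ and $w=(0,w_2)$.

(ii) Identity (6) with $Z=P_k(s+\cdot)$ gives $P_k(s)\in\mathcal C_k$. It also gives the first equality in
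$$
\langle P_1(T,i)x,x\rangle=\min_{u_1}J_T(x,i;u_1,0)\le J_T(x,i;\bar u_{1,T},0)\le V_T(x,i).
$$
If $\bar u_{2,T}=0$, both inequalities are equalities. Otherwise the second is strict, by strict concavity. The other player is treated symmetrically. $\square$

**Definition 2.1.** Player $k$ is *active* if there is $\tau>0$ such that $\bar u_{k,\tau}\ne0$ for every initial pair $(x,i)$ with $x\ne0$.

**Remark 2.1.** Player $k$ is active if the $k$-th blocks of $R(j)^{-1}S(j)$, $j\in\mathcal S$, have no common nonzero null vector. To see this, suppose that $\bar u_{k,\tau}=0$ with $x\neq0$, and put $M_j(t)=\mathbb E[\bar X_\tau(t)\bar X_\tau(t)^\top\mathbf 1_{\{\alpha_t=j\}}]$. These matrices solve a linear differential equation, so they do not all vanish at $\tau$. If $M_j(\tau)v=0$, that equation gives
$$
0\ge v^\top\dot M_j(\tau)v\ge\sum_{l\ne j}\pi_{lj}v^\top M_l(\tau)v .
$$
As the chain is irreducible, all $M_j(\tau)$ have the same nonzero range. By continuity, $\Theta_k(0)(j)M_j(\tau)=0$ for all $j$, so this range consists of common null vectors.

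## 3 Asymptotic properties of the value function

If Player 2 is active, the last $\tau$ units of time leave Player 1 with a terminal weight strictly larger than one that already makes his problem convex. The next result shows that this margin, which involves only the terminal state, is enough to pass to the limit.

**Proposition 3.1.** *Let (H2) hold and fix $(x,i)$.*

*(i) If $G\in\mathcal O_1$, then for every $u_2\in\mathcal U_2[0,\infty)$,*
$$
\lim_{T\to\infty}\inf_{u_1}J_T^G(x,i;u_1,u_2)=\inf_{u_1}J_\infty(x,i;u_1,u_2).
$$
*If $G\in\mathcal O_2$, the same holds for the suprema over $u_2$, with $u_1$ fixed.*

*(ii) Let $G\in\mathcal C_1\cap\mathcal C_2$, and let $\phi_s(G)$ exist for all $s\geq 0$. Then*
$$
\liminf_{T\to\infty}\langle\phi_T(G)(i)x,x\rangle\ge V_\infty^-(x,i)\ \text{ if }G\in\mathcal O_1,\qquad \limsup_{T\to\infty}\langle\phi_T(G)(i)x,x\rangle\le V_\infty^+(x,i)\ \text{ if }G\in\mathcal O_2 .
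$$

*Proof.* By symmetry we only treat $G\in\mathcal O_1$.

(i) Let $b_T$ and $b_\infty$ be the symmetric bilinear forms of $J_T^G$ and $J_\infty$ on pairs $\xi=(x,u)$. By (4),
$$
|b_\infty[\xi,\xi']-b_T[\xi,\xi']|\le Kr_T(\xi)r_T(\xi'). \tag{8}
$$
Thus $J_T^G\to J_\infty$ pointwise, which proves the upper bound for the limit superior.

For the lower bound we may assume that $m=\inf_{u_1}J_\infty(x,i;u_1,u_2)$ is finite. Given $\eta>0$, choose $\xi=(x,(u_1,u_2))$ with $b_\infty[\xi,\xi]\le m+\eta^2$. Extend $v\in\mathcal U_1[0,T)$ by zero, identify it with $(0,(v,0))$, and let $X_v$ be its state. For all real $c$,
$$
\eta^2+2c\,b_\infty[\xi,v]+c^2b_\infty[v,v]\ge0,
$$
so $|b_\infty[\xi,v]|\le\eta\, b_\infty[v,v]^{1/2}$. Since $G-\varepsilon I\in\mathcal C_1$,
$$
r_T(v)^2=\mathbb E|X_v(T)|^2\le\varepsilon^{-1}b_T[v,v].
$$
Applying (8) twice, we get $b_\infty[v,v]\le Kb_T[v,v]$ and then
$$
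|b_T[\xi,v]|\le K\big(\eta+r_T(\xi)\big)\,b_T[v,v]^{1/2},
$$
with $K$ independent of $\eta$, $T$ and $v$. Therefore
$$
b_T[\xi+v,\xi+v]\ge b_T[\xi,\xi]-K^2\big(\eta+r_T(\xi)\big)^2 .
$$
Take the infimum over $v$, let $T\to\infty$, and then let $\eta\to0$.

(ii) By Proposition 2.1(i), $\langle\phi_T(G)(i)x,x\rangle\ge\inf_{u_1}J_T^G(x,i;u_1,u_2)$ for every $u_2$. Apply (i) and take the supremum over $u_2$. $\square$

We shall use the following minimax theorem [4, Chapter VI, Proposition 2.3]. If a continuous convex-concave function $J$ on a product of Hilbert spaces satisfies $J(u_1,0)\to+\infty$ as $\|u_1\|\to\infty$, then $\inf\sup J=\sup\inf J$.

**Theorem 3.1.** *Let (H1)–(H2) hold, and let both players be active. Then, for all $(x,i)$,*
$$
V_\infty^-(x,i)\le\liminf_{T\to\infty}V_T(x,i)\le\limsup_{T\to\infty}V_T(x,i)\le V_\infty^+(x,i).
$$
*In particular, $V_T\to V_\infty$ in $[-\infty,\infty]$ whenever the infinite-horizon game has a value. This is the case if one of the two inequalities in (3) holds for $T=\infty$ with some $\delta>0$.*

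*Proof.* By Proposition 2.1(ii), $P(s)\in\mathcal C_1\cap\mathcal C_2$ for all $s$. Activity of Player 2 means that $P(\tau)>P_1(\tau)$ for some $\tau$, so $P(\tau)\in\mathcal O_1$. Since $P(T+\tau)=\phi_T(P(\tau))$, Proposition 3.1(ii) gives the first inequality. Activity of Player 1 gives the last one. The final claim follows from the minimax theorem. $\square$

Given a solution $P_\infty$ of the CAREs, let $(X_\infty,u_\infty)$ be the state and control generated from $(x,i)$ by the feedback $\Theta(P_\infty)$. By the *exponential turnpike property* we mean that $P_\infty$ is stabilizing, that $u_\infty$ is a saddle strategy of Problem (M-ZLQ)$_\infty$, and that for all $(x,i)$ and $0\le t\le T$,
$$
|P(T)-P_\infty|\le Ke^{-\mu T},\qquad \mathbb E\big[|\bar X_T(t)-X_\infty(t)|^2+|\bar u_T(t)-u_\infty(t)|^2\big]\le K|x|^2e^{-\mu(2T-t)}. \tag{9}
$$

**Theorem 3.2.** *Let (H1)–(H2) hold, and let both players be active. Each of the following conditions implies the exponential turnpike property.*

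*(a) The CAREs have a stabilizing solution.*

*(b) The infinite-horizon game has a value, and for all $x\ne0$ and $i\in\mathcal S$,*
$$
\inf_{u_1}J_\infty(x,i;u_1,0)<V_\infty(x,i)<\sup_{u_2}J_\infty(x,i;0,u_2). \tag{10}
$$

*Proof.* (a) Let $P_\infty$ be stabilizing. Taking $G=P_\infty$ and $T\to\infty$ in (7) shows that $u_\infty$ is a saddle strategy with value $\langle P_\infty(i)x,x\rangle$. By Theorem 3.1, $P(s)\to P_\infty$. The derivative $\mathcal A$ of $\mathcal R$ at $P_\infty$ is the Lyapunov operator of the closed-loop system, so it is Hurwitz. Hence
$$
|P(s)-P_\infty|+|\Theta(P(s))-\Theta(P_\infty)|\le Ke^{-\mu s}.
$$

The rest is the Lyapunov argument of [8, 16]. Decreasing $\mu$ if necessary, choose $\Lambda>0$ with $\mathcal A\Lambda\le-\mu\Lambda$. The function $f=\mathbb E\langle\Lambda(\alpha_t)\bar X_T,\bar X_T\rangle$ satisfies $f'\le(-\mu+Ke^{-\mu(T-t)})f$, so $f(t)\le K|x|^2e^{-\mu t}$. Consequently $v=\bar u_T-\Theta(P_\infty)\bar X_T$ satisfies
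$$
\mathbb E|v(t)|^2\le K|x|^2e^{-\mu(2T-t)}.
$$
The difference $\zeta=\bar X_T-X_\infty$ solves the stable closed-loop system with input $v$ and initial state zero. Thus $\frac{d}{dt}\mathbb E\langle\Lambda(\alpha_t)\zeta,\zeta\rangle\le K\mathbb E|v|^2$, and (9) follows.

(b) By (10) the value is finite, so Theorem 3.1 gives $P(s)\to P_\infty$ with $V_\infty(x,i)=\langle P_\infty(i)x,x\rangle$.

For each $i$ and each unit vector $x_0$, choose $u_1$ with $J_\infty(x_0,i;u_1,0)<V_\infty(x_0,i)$. We have $\langle P_1(s,i)x,x\rangle\le J_s(x,i;u_1,0)$, and the right side converges locally uniformly in $x$. By compactness of the unit sphere, $P_1(s)<P_\infty$ for large $s$. Likewise $P_\infty<P_2(s)$. It follows that $P_\infty\in\mathcal O_1\cap\mathcal O_2$ and $\mathcal N_{11}(P_\infty)>0>\mathcal N_{22}(P_\infty)$. Being the limit of a solution of the CDREs, $P_\infty$ solves the CAREs.

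Choose $\varepsilon>0$ with $P_\infty-\varepsilon I\in\mathcal C_1$ and $G=P_\infty+\varepsilon I\in\mathcal O_2$. For $v\in\mathcal U_1[0,T)$, identity (7) gives
$$
\begin{aligned}
J_T^G(x,i;u_\infty+(v,0))&=V_\infty(x,i)+J_T^{P_\infty}(0,i;v,0)+\varepsilon\,\mathbb E|X_\infty(T)+X_v(T)|^2\\
&\ge V_\infty(x,i)+\varepsilon\,\mathbb E\big[|X_v(T)|^2+|X_\infty(T)+X_v(T)|^2\big]\\
&\ge V_\infty(x,i)+\tfrac\varepsilon2\,\mathbb E|X_\infty(T)|^2 .
\end{aligned}
$$
Since $v$ is arbitrary, the last line is a lower bound for $\sup_{u_2}J_T^G(x,i;u_1,u_2)$ for every $u_1$. Let $T\to\infty$, use Proposition 3.1(i), and take the infimum over $u_1$. This gives $\mathbb E|X_\infty(T)|^2\to0$. The second moments solve a linear equation with constant coefficients, so they decay exponentially. Hence (a) holds. $\square$

## 4 The Riccati equations under irreducible noise

Theorem 3.2 leaves two possible obstructions to the turnpike property: the value may not exist, or equality may occur in (10). We resolve both under the following assumption.

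**(H3)** $D=0$, $R_{11}>0>R_{22}$, and the only subspaces invariant under all of $C(1),\dots,C(L)$ are $\{0\}$ and $\mathbb R^n$.

**Remark 4.1.** The subspace condition is void for $n=1$. It is generic for $L\ge2$, because two generic matrices generate the full matrix algebra. For $n\ge3$ it cannot hold without regime switching.

Put
$$
\Gamma=BR^{-1}B^\top,\qquad F_G=A+B\Theta(G)=A-BR^{-1}S-\Gamma G .
$$
If $R_{12}=0$, then $\Gamma=B_1R_{11}^{-1}B_1^\top-B_2(-R_{22})^{-1}B_2^\top$. We therefore call the players *equally strong* when $\Gamma=0$. For $F,F'\in\mathcal D(\mathbb R^{n\times n})$, let
$$
\mathcal A_{F',F}Y=F'^\top Y+YF+C^\top YC+\Pi Y,\qquad \mathcal A_F=\mathcal A_{F,F}.
$$
The map $\mathcal R$ is now quadratic. With $Z=G'-G$,
$$
\mathcal R(G')-\mathcal R(G)=\mathcal A_{F_G}Z-Z\Gamma Z=\mathcal A_{F_{G'},F_G}Z=\mathcal A_{F_{(G+G')/2}}Z, \tag{11}
$$
and analogous formulas hold for $\mathcal R_1$ and $\mathcal R_2$.

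Moreover, $\langle\mathcal R(G)x,x\rangle$ is the saddle value of $h_G(x,\cdot)$. The argument of Proposition 2.1(ii), applied to this static game, gives
$$
\mathcal R_1\le\mathcal R\le\mathcal R_2,\qquad \mathcal R(G)=\mathcal R_1(G)\iff\Theta_2(G)=0,\qquad \mathcal R(G)=\mathcal R_2(G)\iff\Theta_1(G)=0. \tag{12}
$$
If $\mathcal R(G)=\mathcal R_k(G)$, the game and the $k$-th one-player problem have the same feedback at $G$. Then $\mathcal R_k$ also has derivative $\mathcal A_{F_G}$ at $G$.

Finally, let $X$ and $X'$ solve $dX=FXdt+CXdW$ and $dX'=F'X'dt+CX'dW$, where the drifts may depend on time. For a $C^1$ function $Y$, Itô's formula gives
$$
\frac d{dt}\mathbb E\langle Y(T-t,\alpha_t)X,X'\rangle=\mathbb E\big\langle(\mathcal A_{F',F}Y-\dot Y)(T-t,\alpha_t)X,X'\big\rangle. \tag{13}
$$

**Proposition 4.1.** *Let (H3) hold.*

*(i) Let $\Delta(\cdot)$ be $C^1$ and symmetric, with $\Delta(0)\ge0$ and $\dot\Delta\ge\mathcal A_{F(s)}\Delta$ for a continuous $F(\cdot)$. Then $\Delta(s)\ge0$. If $\Delta(s_0)\ne0$, then $\Delta(s)>0$ for all $s>s_0$.*

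*(ii) The operator $\mathcal A_{F_G}$ on $\mathcal D(\mathbb S^n)$ has a simple real eigenvalue $\lambda(G)$ that exceeds the real parts of all its other eigenvalues. It and its adjoint have corresponding eigenvectors $H>0$ and $\Sigma>0$.*

*Proof.* Nonnegativity follows from (13). Let $s>s_0$ and $\Delta(s,i)v=0$. The nonnegative function $r\mapsto v^\top\Delta(r,i)v$ vanishes at $s$, so
$$
0\ge v^\top\dot\Delta(s,i)v\ge(C(i)v)^\top\Delta(s,i)C(i)v+\sum_{j\ne i}\pi_{ij}v^\top\Delta(s,j)v .
$$
Every term on the right must vanish. As the chain is irreducible, the matrices $\Delta(s,i)$ have the same kernel, and this kernel is invariant under every $C(i)$. By (H3), either $\Delta(s)>0$ or $\Delta(s)=0$. The latter is excluded by $\frac d{ds}\langle I,\Delta\rangle\ge-K\langle I,\Delta\rangle$ on $[s_0,s]$.

By (i), $\exp(\mathcal A_{F_G})$ maps the nonzero elements of the positive semidefinite cone into its interior. Part (ii) is the Perron–Frobenius theorem for such maps [1, Chapter 1]. $\square$

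We normalize $\langle\Sigma,H\rangle=1$. By (11), part (i) applies to the difference between a supersolution and a subsolution of any of the three Riccati equations. We refer to this as *comparison*.

**Proposition 4.2.** *Let (H2)–(H3) hold. Then (H1) holds if and only if Problem (M-ZLQ)$_T$ is open-loop solvable for every finite $T$. In that case $P$, $P_1$ and $P_2$ are bounded on $[0,\infty)$.*

*Proof.* Theorem 2.1 gives solvability under (H1). Conversely, assume solvability. The second-order conditions at a saddle point give $0\in\mathcal C_1\cap\mathcal C_2$. We show that $P_1$ is bounded on its maximal interval of existence.

If $B_1=0$, then $P_1$ solves a linear equation with the Hurwitz operator $\mathcal A_A$, and the claim is clear. Suppose $B_1\ne0$. By (6) and (H2), $\langle P_1(s,i)x,x\rangle\le J_s(x,i;0,0)\le K|x|^2$. Choose $i$, $t$ and $u_1$ such that the state driven by $(u_1,0)$ from $(0,i)$ satisfies $\mathbb E|X(t)|^2>0$. Continue with zero control on $[t,t+1]$, and put
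$$
\ell(Y)=\mathbb E\langle Y(\alpha_{t+1})X(t+1),X(t+1)\rangle=\mathbb E\big\langle(e^{\mathcal A_A}Y)(\alpha_t)X(t),X(t)\big\rangle .
$$
By Proposition 4.1(i), $\ell(Y)\ge c|Y|$ for all $Y\ge0$, with some $c>0$. Now continue for $s$ more units of time with the one-player feedback. Since $0\in\mathcal C_1$,
$$
0\le J_{t+1}(0,i;u_1,0)+\ell(P_1(s)).
$$
Hence $\ell(KI-P_1(s))$ is bounded above, and $P_1$ is bounded.

So $P_1$ is global. By (6), $J_T(0,i;u_1,0)=\mathbb E\int_0^T\langle R_{11}v,v\rangle dt$, where $v$ is the difference between $u_1$ and the one-player feedback. Gronwall's inequality gives $\|u_1\|\le K_T\|v\|$, which is the first half of (H1). The argument for Player 2 is symmetric, and $P_1\le P\le P_2$. $\square$

The next result limits the ways in which a solution of the CAREs can be critical.

**Proposition 4.3.** *Let (H3) hold, and let $G$ solve the CAREs, with eigenvectors $H,\Sigma$.*

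*(i) Suppose that $G'\ne G$ also solves the CAREs and that $\lambda(G),\lambda(G')\le0$. Then $\Gamma=0$, $\lambda(G)=0$, and $G'-G$ is a multiple of $H$.*

*(ii) Suppose that $\lambda(G)=0$, and put $\kappa=\langle\Sigma,H\Gamma H\rangle$. If $\phi_s(G')\to G$ for some $G'>G$, then $\kappa>0$. If $\phi_s(G')\to G$ for some $G'<G$, then $\kappa<0$.*

*Proof.* Let $Y\in\mathcal D(\mathbb S^n)$ and $U\in\mathcal D(\mathbb R^{n\times n})$. For all $F,F'$,
$$
\mathcal A_F(U^\top YU)-[\mathcal A_{F',F}(YU)]^\top U-U^\top\mathcal A_{F',F}(YU)+U^\top(\mathcal A_{F'}Y)U=\mathcal E(Y,U), \tag{14}
$$
where
$$
\mathcal E(Y,U)(i)=\big[(UC-CU)^\top Y(UC-CU)\big](i)+\sum_{j\ne i}\pi_{ij}[U(j)-U(i)]^\top Y(j)[U(j)-U(i)] .
$$
Indeed, on expanding the left side, the terms containing $F$ or $F'$ cancel in pairs. The terms containing $C$ and $\Pi$ form the two displayed squares.

(i) Let $H'$ be the eigenvector at $G'$. Take $F=F_G$, $F'=F_{G'}$, $Y=H'$ and $U=H'^{-1}(G'-G)\neq0$. By (11), $\mathcal A_{F',F}(YU)=0$. Pairing (14) with $\Sigma$ gives
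$$
[\lambda(G)+\lambda(G')]\,\langle\Sigma,U^\top H'U\rangle=\langle\Sigma,\mathcal E(H',U)\rangle\ge0 .
$$
Hence both eigenvalues vanish and $\mathcal E(H',U)=0$. So $U$ does not depend on the regime and commutes with every $C(i)$.

The matrix $U$ is similar to a symmetric one, so it has a real eigenvalue $c$. The eigenspace is invariant under every $C(i)$, whence $U=cI$ with $c\ne0$. Then $G'-G=cH'$, and (11) at $G'$ gives
$$
0=\mathcal R(G)-\mathcal R(G')=-c^2H'\Gamma H'.
$$
Thus $\Gamma=0$. Consequently $F_G=F_{G'}$, and $H'$ is a multiple of $H$.

(ii) Let $Z(s)=\phi_s(G')-G$. By comparison it remains definite, and by (11) it satisfies $\dot Z=\mathcal A_{F_G}Z-Z\Gamma Z$. Take $F=F'=F_G$, $Y=Z$ and $U=Z^{-1}H$ in (14), and pair with $\Sigma$. The first three terms vanish, so
$$
\frac d{ds}\langle\Sigma,HZ^{-1}H\rangle=-\langle\Sigma,U^\top\dot ZU\rangle=\kappa-\langle\Sigma,\mathcal E(Z,U)\rangle .
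$$
If $Z>0$, this derivative is at most $\kappa$, while $\langle\Sigma,HZ^{-1}H\rangle\to+\infty$. Hence $\kappa>0$. If $Z<0$, all signs are reversed. $\square$

We now exclude the games that reduce to control problems.

**(H4)** For each $k=1,2$, there are a finite $T$ and an initial pair at which $\bar u_{k,T}\ne0$.

This holds, for instance, if each of the two blocks of $R^{-1}S$ is nonzero in some regime. Under (H1)–(H4), Proposition 2.1(ii), (12) and comparison give a $\tau$ with $P_1(\tau)<P(\tau)<P_2(\tau)$. Thus both players are active, and
$$
\mathcal O=\{G:P_1(\tau)<G<P_2(\tau)\}\subset\mathcal O_1\cap\mathcal O_2
$$
is an open neighborhood of $P(\tau)$.

**Proposition 4.4.** *Let (H1)–(H4) hold. There are $\underline P\le P_-\le P_+\le\overline P$ in $\mathcal D(\mathbb S^n)$ with the following properties.*

*(i) $\mathcal R_1(\underline P)=0$ and $\underline P\in\mathcal C_1$, and $\mathcal R_1(G)\ge0$ implies $G\le\underline P$. Symmetrically, $\mathcal R_2(\overline P)=0$ and $\overline P\in\mathcal C_2$, and $\mathcal R_2(G)\le0$ implies $G\ge\overline P$.*

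*(ii) $\phi_s(\underline P)\uparrow P_-$ and $\phi_s(\overline P)\downarrow P_+$. Both limits solve the CAREs, and $\lambda(P_\pm)\le0$.*

*(iii) For $G\in\mathcal O$, the solution $\phi_s(G)$ is bounded, and its limit points lie between $P_-$ and $P_+$.*

*(iv) $\langle P_-(i)x,x\rangle\le V_\infty^-(x,i)\le V_\infty^+(x,i)\le\langle P_+(i)x,x\rangle$.*

*Proof.* (i) For $G\in\mathcal O$, (12) and comparison give
$$
P_1(\tau+s)\le\phi_s^1(G)\le\phi_s(G)\le\phi_s^2(G)\le P_2(\tau+s). \tag{15}
$$
By Proposition 4.2, these solutions are global and bounded. By (6), $\langle\phi_s^1(G)(i)x,x\rangle=\inf_{u_1}J_s^G(x,i;u_1,0)$. Proposition 3.1(i) therefore gives $\phi_s^1(G)\to\underline P$, and similarly $\phi_s^2(G)\to\overline P$, where
$$
\langle\underline P(i)x,x\rangle=\inf_{u_1}J_\infty(x,i;u_1,0),\qquad\langle\overline P(i)x,x\rangle=\sup_{u_2}J_\infty(x,i;0,u_2).
$$
The limits are equilibria, so (6) puts them in $\mathcal C_1$ and $\mathcal C_2$, respectively. If $\mathcal R_1(G)\ge0$, then $h_G(x,(v_1,0))\ge0$. Identity (6) with $Z\equiv G$ and $T\to\infty$ then gives $J_\infty(x,i;u_1,0)\ge\langle G(i)x,x\rangle$, so $G\le\underline P$.

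(ii) By (12), $\mathcal R(\underline P)\ge0\ge\mathcal R(\overline P)$. Comparison shows that the two solutions are monotone and ordered, so they converge to equilibria $P_-\le P_+$. Suppose that $\lambda=\lambda(P_-)>0$, with eigenvector $H$.

If $P_-\ne\underline P$, then $\phi_1(\underline P)<P_-$. For small $\varepsilon>0$ we have $\phi_1(\underline P)\le P_--\varepsilon H$ and $\mathcal R(P_--\varepsilon H)=-\varepsilon\lambda H+O(\varepsilon^2)<0$. Thus $\phi_s(\underline P)\le P_--\varepsilon H$ for $s\ge1$, a contradiction.

If $P_-=\underline P$, then $\mathcal R$ and $\mathcal R_1$ agree at this point and have the same derivative there. Hence $\mathcal R_1(\underline P+\varepsilon H)=\varepsilon\lambda H+O(\varepsilon^2)>0$, which contradicts (i). The argument for $P_+$ is symmetric.

(iii) By (15), every limit point lies between $\underline P$ and $\overline P$. For each $r>0$, every limit point is the image under $\phi_r$ of another one. It therefore lies between $\phi_r(\underline P)$ and $\phi_r(\overline P)$. Let $r\to\infty$.

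(iv) Replace $R_{11}$ by $R_{11}+\eta I$, with $\eta>0$. This can only enlarge $\mathcal O_1$ and leaves $\mathcal O_2$ unchanged. The new Riccati map satisfies $\mathcal R_1\le\mathcal R^\eta\le\mathcal R_2$, so its solution from $G\in\mathcal O$ stays between $\phi_s^1(G)$ and $\phi_s^2(G)$.

By the minimax theorem, the new infinite-horizon game has a value, which is at least $V_\infty^+$. By Proposition 3.1(ii), that solution converges to some $P^\eta$ with
$$
\mathcal R^\eta(P^\eta)=0,\qquad\underline P\le P^\eta\le\overline P,\qquad V_\infty^+(x,i)\le\langle P^\eta(i)x,x\rangle .
$$
A limit point of $P^\eta$ as $\eta\to0$ solves the CAREs and lies below $\overline P$. By comparison it lies below $P_+$. The bound for $V_\infty^-$ is symmetric. $\square$

## 5 The turnpike trichotomy

**Theorem 5.1.** *Let (H2)–(H3) hold, let Problem (M-ZLQ)$_T$ be open-loop solvable for every finite $T$, and let (H4) hold. Then $P(T)$ converges to a solution $P_\infty$ of the CAREs. Let $H,\Sigma$ be the eigenvectors at $P_\infty$, and put $\kappa=\langle\Sigma,H\Gamma H\rangle$. Exactly one of the following cases occurs.*

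***(I)** Problem (M-ZLQ)$_\infty$ is open-loop solvable, and the exponential turnpike property (9) holds.*

***(II)** Problem (M-ZLQ)$_\infty$ has the value $\langle P_\infty(i)x,x\rangle$, but no saddle strategy for any $x\ne0$. In this case $\lambda(P_\infty)=0$, $\kappa\ne0$, and as $T\to\infty$,*
$$
P(T)=P_\infty+\frac H{\kappa T}+O\Big(\frac{\log T}{T^2}\Big), \tag{16}
$$
$$
\sup_{0\le t\le T}\mathbb E\Big[\big|\bar X_T(t)-(1-\tfrac tT)X_\infty(t)\big|^2+\big|\bar u_T(t)-(1-\tfrac tT)u_\infty(t)\big|^2\Big]\to0. \tag{17}
$$
*Moreover, $\Theta_2(P_\infty)=0$ if $\kappa>0$, and $\Theta_1(P_\infty)=0$ if $\kappa<0$.*

***(III)** Problem (M-ZLQ)$_\infty$ has no value for any $x\ne0$. In this case $\lambda(P_\infty)=0$, $\Gamma=0$, and for some $c_\pm>0$,*
$$
V_\infty^\pm(x,i)=\langle(P_\infty\pm c_\pm H)(i)x,x\rangle,\qquad|P(T)-P_\infty|\le Ke^{-\mu T},\qquad\bar X_T=X_\infty\ \text{ on }[0,T].
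$$
*Both $\Theta_1(P_\infty)$ and $\Theta_2(P_\infty)$ are nonzero.*

*In cases (II) and (III), $\mathbb E\langle H(\alpha_t)X_\infty(t),X_\infty(t)\rangle=\langle H(i)x,x\rangle$ for all $t\geq 0$.*

*Proof.* By Proposition 4.2, (H1) holds. The three cases are mutually exclusive, and the last assertion follows from (13) once $\lambda(P_\infty)=0$. We divide the proof into five steps.

*Step 1: the case $P_-\ne P_+$.* By Propositions 4.3(i) and 4.4(ii), $\Gamma=0$. Thus $F_G$ and $\mathcal A=\mathcal A_{F_G}$ do not depend on $G$. Also $\lambda=0$ and $P_+=P_-+cH$ with $c>0$. The CDREs are linear, and
$$
\phi_s(G)=P_-+e^{s\mathcal A}(G-P_-)\to P_-+\langle\Sigma,G-P_-\rangle H \tag{18}
$$
exponentially fast. By Proposition 4.4(iii), $\langle\Sigma,G-P_-\rangle\in[0,c]$ on the open set $\mathcal O$, so it lies in $(0,c)$ there. Taking $G=P(\tau)$ shows that $P_\infty$ lies strictly inside the segment from $P_-$ to $P_+$.

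Every $G$ inside this segment is an equilibrium with $\underline P<G<\overline P$, so $G\in\mathcal O_1\cap\mathcal O_2$. Proposition 3.1(ii) gives $V_\infty^-(x,i)\le\langle G(i)x,x\rangle\le V_\infty^+(x,i)$. Together with Proposition 4.4(iv), this yields $V_\infty^\pm(x,i)=\langle P_\pm(i)x,x\rangle$.

If $\Theta_2(P_\infty)=0$, then $\mathcal R_1(P_\infty)=0$ and hence $P_\infty\le\underline P$, which is false. Likewise $\Theta_1(P_\infty)\ne0$. Finally, $\bar X_T=X_\infty$ because $F_G$ is constant. This is case (III).

*Step 2: the case $P_-=P_+$.* Call the common value $P_\infty$. By Proposition 4.4, $\phi_s(G)\to P_\infty$ for all $G\in\mathcal O$, the game has the value $\langle P_\infty(i)x,x\rangle$, and $\lambda(P_\infty)\le0$. If $\lambda(P_\infty)<0$, then $P_\infty$ is stabilizing, and Theorem 3.2(a) gives case (I).

Assume from now on that $\lambda(P_\infty)=0$. We cannot have $\underline P=\overline P$: by (12) both feedback gains would vanish, and (H2) would give $\lambda(P_\infty)<0$. If $P_\infty\ne\overline P$, then $\phi_1(\overline P)>P_\infty$, and Proposition 4.3(ii) gives $\kappa>0$. If $P_\infty\ne\underline P$, it gives $\kappa<0$. So exactly one of these two possibilities holds. After negating $J_T$ and exchanging the players if necessary, we may assume that
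$$
\kappa>0,\qquad P_\infty=\underline P,\qquad\Theta_2(P_\infty)=0 .
$$

Suppose that $(u_1^*,u_2^*)$ is a saddle strategy at some $x\ne0$. Then $J_\infty(x,i;u_1^*,0)\le\langle\underline P(i)x,x\rangle$. Identity (6) with $Z\equiv\underline P$ and $T\to\infty$ forces $u_1^*=\Theta_1(P_\infty)X$, where $X$ is the state under $(u_1^*,0)$. Thus $X=X_\infty$, which is not square integrable on $[0,\infty)$. This contradicts (4).

*Step 3: $P(s)>P_\infty$ for large $s$.* Write $\mathcal A=\mathcal A_{F_{P_\infty}}$. For a solution $Z\to0$ of $\dot Z=\mathcal AZ-Z\Gamma Z$, put $\theta=\langle\Sigma,Z\rangle$ and $Y=Z-\theta H$. The operator $\mathcal A$ is Hurwitz on $\Sigma^\perp$. For a suitable norm $\|\cdot\|$ on this subspace and some $\nu>0$,
$$
\dot\theta=-\langle\Sigma,Z\Gamma Z\rangle,\qquad\frac d{ds}\|Y\|\le-\nu\|Y\|+K|Z|^2\quad\text{a.e.} \tag{19}
$$
By Proposition 4.3(ii), $Z$ is never negative definite. If it is also never positive definite, then $|\theta|\le K\|Y\|$ because $H>0$. In that case (19) shows that $Z$ decays exponentially.

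Suppose that $Z=\phi_s(P(\tau))-P_\infty$ is never positive definite. Choose $G'\in\mathcal O$ with $G'<P(\tau)$. Then $Z'=\phi_s(G')-P_\infty<Z$ is never positive definite either, so both decay exponentially. Their difference $\Delta=Z-Z'>0$ satisfies
$$
\frac d{ds}\langle\Sigma,\Delta\rangle=-\langle\Sigma,Z\Gamma\Delta+\Delta\Gamma Z'\rangle\ge-K(|Z|+|Z'|)\langle\Sigma,\Delta\rangle .
$$
The coefficient is integrable, so $\langle\Sigma,\Delta\rangle$ stays bounded away from zero. This contradicts $\Delta\to0$. Hence $Z$ is positive definite at some time, and it remains so by comparison.

*Step 4: proof of (16).* Now let $Z(s)=P(s)-P_\infty$. For large $s$, positivity gives $\theta>0$, $|Z|\le K\theta$ and $|\dot\theta|\le K\theta^2$. By (19),
$$
\frac d{ds}\frac{\|Y\|}{\theta^2}\le(-\nu+K\theta)\frac{\|Y\|}{\theta^2}+K .
$$
Thus $Y=O(\theta^2)$, and then $\frac d{ds}\theta^{-1}=\kappa+O(\theta)$. This gives first $\theta\sim1/(\kappa s)$ and then $\theta^{-1}=\kappa s+O(\log s)$, which proves (16).

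We also have $\dot Z=\mathcal AY-Z\Gamma Z=O(s^{-2})$. Differentiating the equation gives $\ddot Z=\mathcal A\dot Z+O(s^{-3})$, so $\dot Y=O(s^{-3})$. Since $\dot\theta\sim-\kappa\theta^2$, we conclude that
$$
\kappa sZ(s)\to H,\qquad-\kappa s^2\dot Z(s)\to H. \tag{20}
$$

*Step 5: proof of (17).* By (11), $\dot Z=\mathcal A_{F_{P(s)},F_{P_\infty}}Z$ and $\ddot Z=\mathcal A_{F_{P(s)}}\dot Z$. By (13), the three quantities
$$
\mathbb E\langle H(\alpha_t)X_\infty,X_\infty\rangle,\qquad\mathbb E\langle Z(T-t,\alpha_t)X_\infty,\bar X_T\rangle,\qquad\mathbb E\langle\dot Z(T-t,\alpha_t)\bar X_T,\bar X_T\rangle
$$
do not depend on $t$. Put $\rho=1-t/T$ and $h=\langle H(i)x,x\rangle$. The first quantity equals $h$. By (20), the third and then the second give, as $T-t\to\infty$,
$$
\mathbb E\langle H(\alpha_t)\bar X_T,\bar X_T\rangle=\rho^2h\,(1+o(1)),\qquad\mathbb E\langle H(\alpha_t)X_\infty,\bar X_T\rangle=\rho h+o(1).
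$$
Expanding the square, we obtain $\mathbb E|\bar X_T(t)-\rho X_\infty(t)|^2\to0$ as $T-t\to\infty$. The same holds for the controls, because $\Theta(P(s))\to\Theta(P_\infty)$.

It remains to treat $T-t\le s_0$ for a fixed large $s_0$. There $\rho\le s_0/T$, and Gronwall's inequality gives
$$
\mathbb E|\bar X_T(t)|^2\le K_{s_0}\mathbb E|\bar X_T(T-s_0)|^2=O(T^{-2}).
$$
The feedback gains are bounded, so (17) follows. This is case (II). $\square$

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, the following statements hold.*

*(i) The infinite-horizon game fails to have a value if and only if $BR^{-1}B^\top=0$ in every regime and the feedback $-R^{-1}S$ is not stabilizing.*

*(ii) If no solution $G$ of the CAREs satisfies $\Theta_1(G)=0$ or $\Theta_2(G)=0$, then the CAREs have a stabilizing solution and the exponential turnpike property holds.*

*Proof.* (i) If $\Gamma=0$, then $F_G=A-BR^{-1}S$ for all $G$. So case (III) implies both conditions. Conversely, the first condition excludes (II), and the second then excludes (I).

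(ii) In case (II), $P_\infty$ has a vanishing gain. In case (III), taking $G=\underline P$ in (18) gives $\langle\Sigma,P_--\underline P\rangle=0$. Hence $P_-=\underline P$, and $\Theta_2(P_-)=0$ by (12). $\square$

In the following examples $C=D=0$, and the coefficients do not depend on the regime.

**Example 5.1 (all three cases occur).** Let $n=1$ and $b,c\in(0,1]$. Consider
$$
\dot X=-2X+u_1+bu_2,\qquad J_T=\mathbb E\int_0^T\big(u_1^2-2Xu_1-u_2^2+2cXu_2\big)dt .
$$
Then
$$
\mathcal R_1(p)=-(p+1)^2,\qquad\mathcal R_2(p)=(bp+c)^2-4p,\qquad\mathcal R(p)=(bp+c)^2-(p+1)^2 .
$$
Both one-player solutions stay in $[-1,1]$, and $\Theta(0)=(1,c)^\top$. Thus (H1)–(H4) hold. Condition (3) is never uniform in $T$: the path $X(t)=t/T$ gives $J_T(0,i;u_1,0)=1+1/T$, while $\int_0^Tu_1^2dt\ge4T/3$.

- If $b\ne c$, then $\mathcal R(-1)>0>\mathcal R(1)$. The root between these points is stabilizing, and case (I) holds.
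- If $b=c<1$, then $P(T)=-1+[1+(1-b^2)T]^{-1}$, and case (II) holds.
- If $b=c=1$, then $V_T=0$ and $\bar u_{1,T}=\bar u_{2,T}=\bar X_T\equiv x$, while $V_\infty^\pm=\pm x^2$. This is case (III).

**Example 5.2 (a player who never moves).** Let $n=1$, $\dot X=-X+u_1$, and let the running cost be $(u_1-2X)^2-u_2^2$; compare [7, Example 2.12]. Here $\mathcal R(p)=2p-p^2$. Assumptions (H1)–(H3) hold, and $p=2$ is stabilizing, so $V_\infty=2x^2$. Yet $\bar u_{2,T}=0$, $V_T=0$ and $\bar X_T(t)=xe^t$. Activity therefore cannot be dropped from Theorems 3.1 and 3.2(a), nor (H4) from Theorem 5.1.

**Example 5.3 (reducible noise).** Let $n=m_1=m_2=2$, $N=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $G=\operatorname{diag}(\tfrac12,-\tfrac12)$. Take $\dot X=(N-2I)X+u_1+u_2$, with running cost
$$
|u_1-X|^2-|u_2-X|^2+2\big\langle GX,(N-2I)X+u_1+u_2\big\rangle .
$$
The last term is the derivative of $\langle GX,X\rangle$. In the variable $Z=e^{sN}(P+G)e^{-sN}$, the three equations in (5) become
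$$
\dot Z=0,\qquad\dot Z_1=-(Z_1+I)^2,\qquad\dot Z_2=(Z_2-I)^2,
$$
all starting from $G$. Since $-I<G<I$, their solutions are global, and $Z_1<Z<Z_2$ for $s>0$. Thus (H1)–(H2) hold and both players are active. Nevertheless, at $x=(1,0)^\top$ we have $V_T=-\sin^2T$. Without the subspace condition in (H3), the value need not converge.

**Remark 5.1.** When the noise is reducible or depends on the controls, Theorems 3.1 and 3.2 still apply. We do not classify the remaining critical cases in that generality.

## References

[1] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[2] F. M. Callier and J. L. Willems, Criterion for the convergence of the solution of the Riccati differential equation, *IEEE Trans. Automat. Control* 26 (1981).

[3] S. W. Chan, G. C. Goodwin and K. S. Sin, Convergence properties of the Riccati difference equation in optimal filtering of nonstabilizable systems, *IEEE Trans. Automat. Control* 29 (1984).

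[4] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, 1976.

[5] D. E. Evans and R. Høegh-Krohn, Spectral properties of positive maps on $C^*$-algebras, *J. London Math. Soc.* 17 (1978).

[6] M. Fannes, B. Nachtergaele and R. F. Werner, Finitely correlated states on quantum spin chains, *Comm. Math. Phys.* 144 (1992).

[7] Y. Hu, Z. Li, H. Wang and J. Xiong, Turnpike properties for exploratory stochastic linear-quadratic optimal control with indefinite cost functionals, arXiv:2610.41139.

[8] X. Li, F. Wu and X. Zhang, Turnpike properties for zero-sum stochastic linear quadratic differential games of Markovian regime switching system, arXiv:2509.09358.

[9] G. Lindblad, On the generators of quantum dynamical semigroups, *Comm. Math. Phys.* 48 (1976).

[10] E. F. Mageirou, Values and strategies for infinite time linear quadratic games, *IEEE Trans. Automat. Control* 21 (1976).

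[11] H. Mei, R. Wang and J. Yong, Turnpike property of stochastic linear-quadratic optimal control problems in large horizons with regime switching I: homogeneous cases, preprint, 2025.

[12] H. L. Smith, *Monotone Dynamical Systems*, American Mathematical Society, 1995.

[13] J. Sun, Two-person zero-sum stochastic linear-quadratic differential games, *SIAM J. Control Optim.* 59 (2021).

[14] J. Sun, H. Wang and J. Yong, Turnpike properties for stochastic linear-quadratic optimal control problems, *Chinese Ann. Math. Ser. B* 43 (2022).

[15] J. Sun and J. Yong, Linear quadratic stochastic differential games: open-loop and closed-loop saddle points, *SIAM J. Control Optim.* 52 (2014).

[16] J. Sun and J. Yong, Long-time behavior of zero-sum linear-quadratic stochastic differential games, arXiv:2406.02089.

[17] J. Sun, J. Yong and S. Zhang, Linear quadratic stochastic two-person zero-sum differential games in an infinite horizon, arXiv:1404.7220.

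[18] F. Wu, X. Li, J. Xiong and X. Zhang, Stochastic linear-quadratic differential game with Markovian jumps in an infinite horizon, arXiv:2408.12818.

[19] F. Wu, X. Li and X. Zhang, Open-loop and closed-loop solvabilities for zero-sum stochastic linear quadratic differential games of Markovian regime switching system, arXiv:2409.01973.
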